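# Exact Concave Penalties and a Finite Difference-of-Convex Algorithm for Row Sufficient Linear Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The difference-of-convex algorithm (DCA) with the piecewise linear penalty is known to stop at a weakly stationary point of a linear program with complementarity constraints (LPCC), provided that its last iterate is complementary. We show when this proviso can be removed. Suppose that the constraint data are row sufficient, the linear relaxation is feasible, and the LPCC is bounded below. Then a DCA for the penalty $\sum_i y_iw_i/(y_i+w_i)$, with a branch search and a penalty update, solves finitely many linear programs and returns a local minimizer of the LPCC from any point of the relaxation. If the relaxation is also bounded below, the directional stationary points of the penalty problem are exactly the local minimizers of the LPCC for all large penalty parameters. Row sufficiency is necessary for this to hold for all right-hand sides and penalty weights. We also classify the concave homogeneous penalties comparable to the minimum function. When the side constraints do not involve the complementary variables, each excludes infeasible branch-critical points for exactly one of three classes: P-matrices, row adequate matrices, or row sufficient matrices.

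## 1 Introduction

We consider the LPCC

$$
\begin{array}{ll}
\underset{x,y,w}{\text{minimize}} & c^Tx+d^Ty\\
\text{subject to} & Ax+By\ge f,\quad Mx+Ny+q=w,\\
\text{and} & 0\le y\perp w\ge 0,
\end{array}\tag{1}
$$

with $x\in\mathbb R^t$, $y,w\in\mathbb R^n$ and $f\in\mathbb R^m$. Jara-Moroni, Pang and Wächter [9] replace the condition $y\perp w$ by the penalty $\rho\sum_i\min(y_i,w_i)$ and apply the DCA, whose subproblems are then linear programs (LPs). They prove finite termination, and show that the last iterate is weakly stationary *if it is complementary* [9, Proposition 7]. Their exactness results [9, Propositions 4 and 5] carry the same condition.

Later work has strengthened the stationarity conclusion. Directional stationary points of DC programs are the target of [4, 11, 15]. Hu, Liu, Zeng and Zhang [8] reach a B-stationary point of a bounded LPCC almost surely, but need a complementary starting point. The method of Nurkanović and Leyffer [14] returns a B-stationary point or a stationary point of an infeasibility measure. Sharper stationarity alone cannot remove the condition in [9]. In Example 6, $N$ is skew-symmetric and the penalty problem has an infeasible strict local minimizer for every $\rho$.

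We remove the condition by changing the penalty to $\sum_i y_iw_i/(y_i+w_i)$. The subproblems remain LPs over the same polyhedron. Our assumption is *row sufficiency* of $(A,B,M,N)$, which holds, for example, if $B=0$ and $N$ is positive semidefinite. This covers the optimality-system formulations of linear–quadratic bilevel programs with a linear upper level, a convex lower level and no coupling constraints. The results are as follows.

1. If the data are row sufficient, the relaxation is feasible and (1) is bounded below, an enhanced DCA stops after finitely many LPs at a local minimizer of (1). It needs no complementary start, constraint qualification or compactness (Theorem 10).
2. If the relaxation is bounded below as well, the penalty problem has no spurious directional stationary points for large $\rho$, and it retains every local minimizer of (1). Row sufficiency is necessary for this to hold for all right-hand sides and weights (Theorem 7).
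3. For each penalty in a natural concave family, we determine exactly which data exclude infeasible branch-critical points (Theorem 7 and Corollary 8).

The closest earlier results concern the bilinear function $y^Tw$. Cottle, Pang and Venkateswaran [2] showed that $N$ is row sufficient if and only if, for every $q$, each KKT point of this function solves the linear complementarity problem. Mangasarian and Pang [13] and Gowda [5] treated the extended problem. Our Definition 1 and the converse in Theorem 7 follow their ideas. The bilinear penalty, however, can lose local minimizers of (1) for every $\rho$ [9, Example 9]. Descent of the minimum residual for P-matrices goes back to Newton methods such as [7], and other penalties have been used in the DCA in [12]. Lemma 2 uses an argument of Harder [6].

When $B=0$ and $N$ is row sufficient, one could also solve a complementarity problem first and then apply a feasible method such as [3]. Our contribution is to show that the penalty method needs no such phase, and to find the exact range of that property.

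Section 2 introduces stationarity and row sufficiency, and Section 3 the penalties. Section 4 characterizes exactness. Section 5 presents the algorithm and proves finite termination.

## 2 Stationarity and Row Sufficiency

Write $z=(x,y,w)$, $v_i=(y_i,w_i)$, $\theta_0(z)=c^Tx+d^Ty$, and

$$\Omega\triangleq\{z\mid Ax+By\ge f,\ Mx+Ny+q=w,\ y\ge0,\ w\ge0\}.$$

The *relaxation* minimizes $\theta_0$ over $\Omega$. A point $z\in\Omega$ partitions the indices into

$$
\begin{aligned}
\mathcal I_y&=\{i\mid y_i=0<w_i\}, & \mathcal I_w&=\{i\mid w_i=0<y_i\},\\
\mathcal I_0&=\{i\mid v_i=0\}, & \mathcal S&=\{i\mid v_i>0\}.
\end{aligned}
$$

Strict inequalities between vectors are componentwise. The point is *complementary* if $\mathcal S=\emptyset$. For $J\subseteq\mathcal I_0$, put $Y_J=\mathcal I_y\cup J$ and $W_J=\mathcal I_w\cup(\mathcal I_0\setminus J)$, and define the *piece*

$$\Omega_J(z)\triangleq\{z'\in\Omega\mid y_i'=0\ (i\in Y_J),\ \ w_i'=0\ (i\in W_J)\}.$$

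A complementary point is *B-stationary* if it minimizes $\theta_0$ over each of its pieces. This is equivalent to being a local minimizer of (1), and it implies weak stationarity [9, Proposition 2].

Multipliers are vectors $\lambda$ and $\mu=(\mu^y,\mu^w)$ with

$$A^T\lambda+M^T\mu^w=c,\qquad B^T\lambda+N^T\mu^w+\mu^y=d,\qquad\lambda\ge0.\tag{2}$$

We write $\mu_i=(\mu^y_i,\mu^w_i)$, and $\circ$ for the componentwise product.

**Definition 1.** Let $\mathcal M$ be the set of all $\mu$ that satisfy $\mu^y\circ\mu^w\ge0$ and, for some $\lambda$, satisfy (2) with $c=0$ and $d=0$. The data $(A,B,M,N)$ are *row sufficient* if no $\mu\in\mathcal M$ has $\mu_i<0$ for some $i$. □

If $\mu\in\mathcal M$ with associated vector $\lambda$, then every $z\in\Omega$ satisfies

$$-\sum_i\mu_i^Tv_i=\lambda^T(Ax+By)-q^T\mu^w.\tag{3}$$

Recall from [1] that the matrix $N$ is *row sufficient*, *row adequate*, or a *P-matrix* if $\beta\circ N^T\beta\le0$ implies, respectively,

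$$\beta\circ N^T\beta=0,\qquad N^T\beta=0,\qquad\text{or}\qquad\beta=0.$$

Positive semidefinite matrices, symmetric or not, are row sufficient. If $B=0$, then $\mu^y=-N^T\mu^w$ on $\mathcal M$, so a row sufficient $N$ gives row sufficient data for all $A$ and $M$. Definition 1 also admits problems with $B\ne0$. For instance, $\mathcal M=\{0\}$ in [9, Example 9].

**Lemma 2.** Let $z\in\Omega$ and let $p_i\in\mathbb R^2_+$ for $i\in\mathcal S$. Suppose that $z$ minimizes $\theta_0(z')+\sum_{i\in\mathcal S}p_i^Tv_i'$ over every piece $\Omega_J(z)$. Then (2) has a solution such that $\lambda$ vanishes on the rows inactive at $z$,

$$\mu_i^w=0\ \ (i\in\mathcal I_y),\qquad\mu_i^y=0\ \ (i\in\mathcal I_w),\qquad\mu_i=-p_i\ \ (i\in\mathcal S),\tag{4}$$

and $\mu^y\circ\mu^w\ge0$.

*Proof.* Let $\Lambda$ be the polyhedron of all $(\lambda,\mu)$ that meet these requirements except possibly the last. Let $\Lambda_J\subseteq\Lambda$ be defined by the further constraints $\mu^w_i\ge0$ for $i\in J$ and $\mu^y_i\ge0$ for $i\in\mathcal I_0\setminus J$. LP duality on $\Omega_J(z)$ shows that $\Lambda_J\neq\emptyset$.

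Following [6], take the point of least Euclidean norm in each $\Lambda_J$, and choose $J$ for which this norm is largest. Call the resulting point $(\lambda,\mu)$. Suppose that $\mu_i^y\mu_i^w<0$ for some $i\in\mathcal I_0$. The sign constraint for $i$ is then inactive, so $(\lambda,\mu)$ remains the unique least-norm point when that constraint is dropped. Let $J'$ differ from $J$ exactly in $i$. The set $\Lambda_{J'}$ lies in the enlarged polyhedron and does not contain $(\lambda,\mu)$. Its least norm is therefore larger, a contradiction. For $i\notin\mathcal I_0$, the product is nonnegative by (4). □

## 3 The Difference-of-Convex Approach with Concave Penalties

**Definition 3.** A *kernel* is a concave, positively homogeneous function $\psi:\mathbb R^2_+\to\mathbb R$ such that, for some $\gamma>0$,

$$\gamma\min(r,s)\le\psi(r,s)\le\min(r,s)\qquad\text{for all }r,s\ge0.\qquad\square$$

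A kernel is continuous. It is superadditive and nonnegative, hence nondecreasing in each variable. At $v>0$ its superdifferential is the nonempty set

$$\partial\psi(v)=\{g\mid g^Tv=\psi(v),\ \ g^Tv'\ge\psi(v')\text{ for all }v'\ge0\}.$$

Each such $g$ lies in $[0,1]^2$ and has component sum at least $\gamma$. Define the cone

$$G\triangleq\{\tau g\mid\tau>0,\ g\in\partial\psi(v)\text{ for some }v>0\}.$$

This cone contains the open quadrant. Indeed, given $p>0$, maximize $\psi$ on the segment $\{v\ge0\mid p^Tv=1\}$. The maximum $\tau$ is positive, so it is attained at some $v>0$, and $\tau p\in\partial\psi(v)$.

Thus $G$ is the open quadrant together with none, one or both of the rays through $(1,0)$ and $(0,1)$. We call $\psi$ *strict* if it contains neither ray.

A piecewise linear kernel, such as $\min$, is linear on a sector next to each axis and vanishes on that axis. Its cone $G$ therefore contains both rays. The Fischer–Burmeister kernel $r+s-\sqrt{r^2+s^2}$ is strict. So is the *harmonic kernel*

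$$\psi^{\rm H}(r,s)\triangleq\frac{rs}{r+s}=\min_{0\le\xi\le1}\left[\xi^2r+(1-\xi)^2s\right],\qquad\psi^{\rm H}(0,0)\triangleq0.$$

Its gradient is $(\xi^2,(1-\xi)^2)$ with $\xi=s/(r+s)$, which is rational at rational points.

Given weights $\omega_i>0$ and a parameter $\rho>0$, the penalty problem is the DC program

$$\underset{z\in\Omega}{\text{minimize}}\ \ \theta_\rho(z)\triangleq\theta_0(z)+\rho\,\phi(z),\qquad\phi(z)\triangleq\sum_i\omega_i\psi(v_i).\tag{5}$$

A point is *d-stationary* for (5) if the directional derivative of $\theta_\rho$ is nonnegative in every feasible direction.

A *selection* at $z\in\Omega$ is a choice of $g_i\in\partial\psi(v_i)$ for each $i\in\mathcal S$. Together with a set $J\subseteq\mathcal I_0$, it defines the linear function

$$\ell_J(z')\triangleq\sum_{i\in\mathcal S}\omega_ig_i^Tv_i'+\sum_{i\in Y_J}\omega_iy_i'+\sum_{i\in W_J}\omega_iw_i'.$$

We have $\ell_J\ge\phi$ on $\Omega$, with equality at $z$. The DCA subproblem is the LP

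$$\underset{z'\in\Omega}{\text{minimize}}\ \ \theta_0(z')+\rho\,\ell_J(z').\tag{6}$$

**Definition 4.** A point $z\in\Omega$ is *branch-critical* for (5) if, for some selection, it solves (6) for every $J\subseteq\mathcal I_0$. □

**Proposition 5.** The following hold for arbitrary data.

(a) Local minimizers of (5) are d-stationary, and d-stationary points are branch-critical.

(b) A complementary branch-critical point is a local minimizer of (1).

(c) There is a $\rho_1$ such that every local minimizer of (1) is a local minimizer of (5) for all $\rho\ge\rho_1$.

*Proof.* (a) The first assertion is clear. The objective of (6) majorizes $\theta_\rho$ and agrees with it at $z$. Its slope in any feasible direction is therefore at least the directional derivative of $\theta_\rho$.

(b) If $\mathcal S=\emptyset$, then $\ell_J=0$ on $\Omega_J(z)$. Hence $z$ is B-stationary.

(c) By [9, Proposition 5], each local minimizer $z$ of (1) locally minimizes $\theta_0+r\sum_i\min(y_i,w_i)$ on $\Omega$ for all large $r$. For given $r$, this property depends on $z$ only through $\mathcal I_y$, $\mathcal I_w$ and the set of active rows. There are finitely many such patterns, so one value $r_0$ serves for all $z$. If $\rho\gamma\min_i\omega_i\ge r_0$, then $\theta_\rho$ majorizes $\theta_0+r_0\sum_i\min(y_i,w_i)$ and agrees with it at $z$. □

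## 4 Exactness of the Penalty Functions

### 4.1 Failure of piecewise linear penalties

**Example 6.** Consider

$$\text{minimize }y_1+y_2\quad\text{subject to}\quad w_1=K-y_2,\quad w_2=y_1-1,\quad0\le y\perp w\ge0,$$

with $K=2$ and unit weights. The matrix $N$ is skew-symmetric, and the only complementary point is $y=(1,K)$.

The relaxation is solved by $y=(1,0)$. Near this point, the penalty objective of [9] equals

$$y_1+y_2+\rho\left[y_1+\min(y_2,w_2)\right].$$

Since $y_1\ge1$ and $y_2\ge0$ on $\Omega$, the point is a strict local minimizer for every $\rho$. No choice of subgradient moves the DCA away from it.

With the harmonic kernel and $J=\emptyset$, subproblem (6) at the same point has the objective

$$y_1+y_2+\rho\left[\tfrac49y_1+\tfrac19(2-y_2)+(y_1-1)\right].$$

For $\rho>9$, one step reaches the solution.

The failure occurs for every kernel that is not strict. If $(a,0)\in\partial\psi(1,K_0)$, monotonicity gives $\psi(r,s)=ar$ whenever $s\ge K_0r$, and the same argument applies with any $K>K_0$. If $(0,1)\in G$, exchange the roles of $y$ and $w$. □

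### 4.2 A characterization of exactness

The relevant condition links the data to the kernel:

$$\text{no }\mu\in\mathcal M\text{ has }-\mu_i\in G\text{ for some }i.\tag{C}$$

For a strict kernel, (C) is precisely row sufficiency of the data.

**Theorem 7.** Let $(A,B,M,N)$ and a kernel $\psi$ be given. The following two statements are equivalent.

(a) Condition (C) holds.

(b) For all $f,q,c,d,\omega$ such that $\Omega\ne\emptyset$ and $\theta_0$ is bounded below on $\Omega$, there is a $\bar\rho$ such that these four sets coincide for every $\rho\ge\bar\rho$:

- the local minimizers of (1);
- the local minimizers of (5);
- the d-stationary points of (5);
- the branch-critical points of (5).

If (C) fails, there are $f,q,\omega$ such that, with $c=0$ and $d=0$, some noncomplementary point is branch-critical for every $\rho$. This point is d-stationary if $\psi$ is differentiable on the open quadrant.

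*Proof.* (a) ⇒ (b). By Proposition 5, it suffices to show that all branch-critical points are complementary when $\rho$ is large. Suppose instead that $z^k$ is noncomplementary and branch-critical for $\rho_k\to\infty$, with selection $g^k$. Lemma 2, applied with $p_i=\rho_k\omega_ig_i^k$, gives multipliers $(\lambda^k,\mu^k)$.

Pass to a subsequence on which the index partition, the set of active rows and the sign of each component of $\mu^k$ are constant. We may also assume that $g_i^k\to g_i$ for $i\in\mathcal S$. Each $g_i$ is nonnegative and nonzero.

*Step 1: a limiting multiplier.* Let $C$ be the polyhedral cone of all $(\lambda,\mu)$ with the following properties. The vector $\lambda$ is nonnegative and vanishes on the inactive rows. Each component of $\mu$ is zero, nonnegative or nonpositive according as that component of $\mu^k$ is zero, positive or negative.

Every element of $C$ satisfies $\mu^y\circ\mu^w\ge0$ and the first two conditions in (4). The image of $C$ under the linear map

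$$(\lambda,\mu)\mapsto\left(A^T\lambda+M^T\mu^w,\ \ B^T\lambda+N^T\mu^w+\mu^y,\ \ (\mu_i)_{i\in\mathcal S}\right)$$

is polyhedral, hence closed. It contains the points $\left(c/\rho_k,\ d/\rho_k,\ (-\omega_ig_i^k)_{i\in\mathcal S}\right)$, and therefore their limit. We obtain $(\lambda,\mu)\in C$ with $\mu\in\mathcal M$ and $\mu_i=-\omega_ig_i$ for $i\in\mathcal S$. Condition (C) gives

$$g_i\notin G\qquad\text{for all }i\in\mathcal S.\tag{7}$$

So $g_i$ lies on a coordinate ray that is not contained in $G$. Since $g_i^k\in G$ converges to $g_i$, we have $g_i^k>0$ for all $i\in\mathcal S$ and all large $k$.

*Step 2: the violation does not tend to zero.* For $i\notin\mathcal S$ we have $\mu_i^Tv_i^k=0$. Moreover, $\lambda$ is supported on active rows. Hence (3) yields

$$\sum_{i\in\mathcal S}\omega_ig_i^Tv_i^k=\lambda^Tf-q^T\mu^w\triangleq\kappa.\tag{8}$$

The number $\kappa$ does not depend on $k$. It is positive because $\mathcal S\ne\emptyset$ and $v_i^k>0$ on $\mathcal S$.

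*Step 3: the violated pairs are bounded.* Write $\Omega=P+R$, with $P$ a polytope and $R$ the recession cone. Accordingly, let $z^k=\hat z^k+h^k$ with $\hat z^k\in P$ and $h^k\in R$. Let $\ell^k$ be any of the functions $\ell_J$ at $z^k$. Since $z^k$ solves (6) and $\hat z^k\in\Omega$,

$$\theta_0(h^k)+\rho_k\ell^k(h^k)\le0.$$

The first term is nonnegative because the relaxation is bounded below. The second is nonnegative because the $y$- and $w$-parts of $h^k$ are. So $\ell^k(h^k)=0$. As $g_i^k>0$, the $i$-th pair of $h^k$ vanishes for each $i\in\mathcal S$. Thus $v_i^k$ is bounded, and we may assume that $v_i^k\to\bar v_i$ for $i\in\mathcal S$.

*Step 4: contradiction.* By (8), some $i\in\mathcal S$ has $g_i^T\bar v_i>0$. Passing to the limit in $\psi(v_i^k)=(g_i^k)^Tv_i^k$ gives $\psi(\bar v_i)=g_i^T\bar v_i>0$. Hence $\bar v_i>0$. The inequalities $(g_i^k)^Tv'\ge\psi(v')$ also pass to the limit, so $g_i\in\partial\psi(\bar v_i)\subseteq G$. This contradicts (7).

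(b) ⇒ (a). It is enough to prove the last assertions of the theorem. Let $\mu\in\mathcal M$, with associated vector $\lambda$, violate (C). Put $p_i=-\mu_i$. The two components of $p_i$ have a nonnegative product, and $G$ contains the open quadrant. Exactly one of the following cases therefore applies to each $i$.

- If $p_i\in G$, choose $v_i>0$, $g_i\in\partial\psi(v_i)$ and $\omega_i>0$ with $\omega_ig_i=p_i$. This case occurs at least once.
- If $p_i\le0$, put $v_i=0$ and $\omega_i=1$.
- If $p_i=(\alpha,0)\notin G$ with $\alpha>0$, put $v_i=(0,1)$ and $\omega_i=\alpha/\gamma$.
- If $p_i=(0,\alpha)\notin G$ with $\alpha>0$, put $v_i=(1,0)$ and $\omega_i=\alpha/\gamma$.

Set $x=0$, $f=By$ and $q=w-Ny$. Then $z\in\Omega$ is not complementary, and all rows are active at $z$. By (3), $z$ minimizes $L(z')\triangleq\sum_ip_i^Tv_i'$ over $\Omega$. For every $J$ we have $\ell_J\ge L$ on $\Omega$, with equality at $z$. So $z$ is branch-critical for all $\rho$ when $c=0$ and $d=0$.

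Finally, let $\psi$ be differentiable on the open quadrant. Take a feasible direction $h$, with pairs $h_i$. The directional derivative of $\omega_i\psi$ at $v_i$ along $h_i$ equals $p_i^Th_i$ in the first case. It is at least $p_i^Th_i$ in the other cases, because $\psi\ge\gamma\min$. Thus $\phi'(z;h)\ge L(h)\ge0$. □

The converse concerns stationary points. It does not assert that the constructed point is a local minimizer, or that the constructed LPCC is feasible.

The feasibility argument also applies to a continuously differentiable objective. Under (C), any given bounded set contains no noncomplementary d-stationary point once $\rho$ is large. Indeed, the gradients at $z^k$ replace $(c,d)$ in Step 1 and are bounded, and Step 3 is not needed.

### 4.3 Three matrix classes

**Corollary 8.** Let $B=0$. Statement (b) of Theorem 7 holds for all $A$ and $M$ if and only if

(a) $N$ is row sufficient, in the case that $\psi$ is strict;

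(b) $N$ is row adequate, in the case that $(1,0)\in G$ and $(0,1)\notin G$;

(c) $N$ is a P-matrix, in the case that $(0,1)\in G$.

In particular, every piecewise linear kernel falls under (c).

*Proof.* The set $\mathcal M$ is contained in

$$\mathcal M_0=\{(-N^T\beta,\beta)\mid\beta\circ N^T\beta\le0\},$$

with equality when $A=0$ and $M=0$. Note that $\mathcal M_0=-\mathcal M_0$. In case (a), condition (C) for $\mathcal M_0$ thus says that $\mu^y\circ\mu^w=0$ on $\mathcal M_0$. In case (b), it forbids $\mu_i^y<0$, so it says that $\mu^y=0$. In case (c), it forces $\mu^w=0$ in the same way. Conversely, $\mu^w=0$ gives $\mu=0$, so (C) holds. These are the three definitions in Section 2. □

Case (b) occurs, for example, for the kernel $\min\{r/2,\ \psi^{\rm H}(r,s)\}$.

## 5 An Enhanced DCA

### 5.1 Finite termination at a local minimizer

Fix a rule that assigns one supergradient to each $v>0$. For the harmonic kernel, this is the gradient. We assume exact arithmetic and an LP solver that returns basic solutions. Trying the other sets $J$ when the DCA stalls is the enumeration device of [15].

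**Algorithm 1.** DCA with branch search and penalty update.

1. Choose $z\in\Omega$ and $\rho>0$.
2. Solve (6) for the sets $J\subseteq\mathcal I_0$, in any order, until one of the following occurs.
   - The LP is unbounded. Replace $\rho$ by $10\rho$ and repeat Step 2.
   - Its optimal value is below $\theta_\rho(z)$. Replace $z$ by its solution and repeat Step 2.
3. If neither occurs for any $J$, return $z$ if it is complementary. Otherwise replace $\rho$ by $10\rho$ and go to Step 2.

Boundedness of (1) does not by itself make the subproblems solvable. For example, minimize $-y$ subject to $w=1$ and $0\le y\perp w$. At $y=2$, the subproblem for the kernel $\min$ is unbounded for every $\rho$. The next lemma shows that strict kernels avoid this difficulty.

**Lemma 9.** Let $\psi$ be strict, the data row sufficient, and (1) bounded below. Let $z\in\Omega$ and $J\subseteq\mathcal I_0$. Then every recession direction $h$ of $\Omega$ with $\theta_0(h)<0$ satisfies $\ell_J(h)>0$.

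*Proof.* Since $h^y,h^w\ge0$, the alternative is $\ell_J(h)=0$. In that case $h_i=0$ for $i\in\mathcal S$ by strictness. Also $h_i^y=0$ on $Y_J$ and $h_i^w=0$ on $W_J$. Therefore $z$ belongs to the polyhedron

$$F=\{z'\in\Omega\mid y_i'=0\text{ if }h_i^w>0,\ \ w_i'=0\text{ if }h_i^y>0\}.$$

Moreover, $h$ is a recession direction of $F$, and $\phi(z'+\tau h)=\phi(z')$ for all $z'\in F$ and $\tau\ge0$.

The function $\phi$ is continuous and nondecreasing along recession directions, so it attains its minimum over $F$ at some $z'$. The point $z''=z'+h$ is also a minimizer. If it were complementary, so would be the whole ray $z''+\tau h$, and (1) would be unbounded. Hence it is not complementary.

At $z''$, every coordinate on which $h^y$ or $h^w$ is positive is itself positive. Every piece at $z''$ therefore lies in $F$. Choose a selection $g''$ at $z''$, and let $\mathcal S''$ be its set of violated pairs. On each piece, the function $\sum_{i\in\mathcal S''}\omega_i(g_i'')^Tv_i$ majorizes $\phi$, with equality at $z''$. So $z''$ minimizes it on each piece. Lemma 2, with $c=0$ and $d=0$, gives $\mu\in\mathcal M$ with $\mu_i=-\omega_ig_i''<0$ on $\mathcal S''\neq\emptyset$. This contradicts row sufficiency. □

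**Theorem 10.** Let $\Omega\ne\emptyset$, and assume one of the following.

(i) The kernel is strict, the data are row sufficient, and (1) is bounded below.

(ii) Condition (C) holds, and the relaxation is bounded below.

Then, from any $z\in\Omega$ and any $\rho>0$, Algorithm 1 solves finitely many LPs and returns a complementary point that is a local minimizer of (1). For the harmonic kernel and rational input, the number of penalty increases is polynomial in the input size.

*Proof.* All iterates lie in the finite set $V$ consisting of the starting point and the basic solutions of $\Omega$. Hence only finitely many functions $\ell_J$ occur. We show that $\rho$ is no longer increased once it exceeds a fixed threshold.

*Increases in Step 2.* Under (ii), all subproblems are bounded because $\ell_J\ge0$ on $\Omega$. Under (i), fix a finite set of generators of the recession cone. By Lemma 9, all subproblems are bounded once $\rho$ exceeds the finitely many ratios

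$$\frac{-\theta_0(h)}{\ell_J(h)},\qquad h\text{ a generator with }\theta_0(h)<0.\tag{9}$$

*Increases in Step 3.* Let $z\in V$ be noncomplementary. Call $J$ a *descent branch* if $z$ does not minimize $\ell_J$ over $\Omega$. A descent branch exists. Otherwise Lemma 2, with $c=0$ and $d=0$, would give $\mu\in\mathcal M$ with $-\mu_i=\omega_ig_i\in G$ for $i\in\mathcal S$. This contradicts (C), which holds in both cases.

For a descent branch $J$, the function $\ell_J$ has a minimizer $z'\in V$ with $\ell_J(z')<\ell_J(z)$. The value of (6) is below $\theta_\rho(z)$ as soon as $\rho$ exceeds

$$\frac{\theta_0(z')-\theta_0(z)}{\ell_J(z)-\ell_J(z')}.\tag{10}$$

Once $\rho$ exceeds all these ratios, Step 3 is not reached at a noncomplementary point.

*Termination.* We have shown that $\rho$ changes finitely often. While it is constant, each move strictly decreases $\theta_\rho$, because the objective of (6) majorizes $\theta_\rho$. As $V$ is finite, the algorithm stops. Its output is complementary and branch-critical, so it is a local minimizer of (1) by Proposition 5(b).

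For rational input, basic solutions and suitably chosen generators have polynomial encoding length. So do the gradients of $\psi^{\rm H}$ at points of $V$, and hence the ratios (9) and (10). This proves the last assertion. □

For arbitrary data with a bounded relaxation, the same argument shows that Step 3 is reached after finitely many LPs for each $\rho$. If the point reached is complementary, it is a local minimizer. So the conditional guarantee of [9] is retained without row sufficiency.

Row sufficiency cannot be dropped from (i) for the harmonic kernel. If it fails, Algorithm 1 never leaves the noncomplementary point constructed in the proof of Theorem 7.

### 5.2 Choosing the branch for monotone problems

At a noncomplementary point, the proof of Theorem 10 needs only one descent branch. For monotone problems it can be found without enumeration.

**Proposition 11.** Let $B=0$, let $N$ be positive semidefinite, and let $\psi$ be strict. At a noncomplementary $z\in\Omega$, consider

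$$
\begin{array}{ll}
\underset{u,s}{\text{minimize}} & \sum_{i\in\mathcal I_0}u_is_i\\
\text{subject to} & s=Nu,\qquad g_i^T(u_i,s_i)=-1\ \ (i\in\mathcal S),\\
& u_i=0\ \ (i\in\mathcal I_y),\qquad s_i=0\ \ (i\in\mathcal I_w),\\
\text{and} & u_i,s_i\ge0\ \ (i\in\mathcal I_0).
\end{array}\tag{11}
$$

The objective is convex on the affine set defined by the equations, and the optimal value is zero. For any solution, $J=\{i\in\mathcal I_0\mid u_i=0\}$ is a descent branch.

*Proof.* Let $(u,s)$ be the difference of two solutions of the equations. Then $u^Ts\ge0$. Also $u_is_i\le0$ on $\mathcal S$, because $g_i>0$, and $u_is_i=0$ on $\mathcal I_y\cup\mathcal I_w$. Hence $\sum_{i\in\mathcal I_0}u_is_i\ge0$, which proves convexity.

Suppose that (11) is infeasible. Farkas' lemma gives a vector $\beta$ and numbers $\tau_i$, not all zero, such that $\alpha=-N^T\beta$ satisfies

$$(\alpha_i,\beta_i)=\tau_ig_i\ \ (i\in\mathcal S),\qquad\beta_i=0\ \ (i\in\mathcal I_y),\qquad\alpha_i=0\ \ (i\in\mathcal I_w),\tag{12}$$

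and $\alpha_i,\beta_i\ge0$ on $\mathcal I_0$. Then $\alpha^T\beta>0$, whereas $\alpha^T\beta=-\beta^TN\beta\le0$. So (11) is feasible.

Its objective is nonnegative on the feasible set, so it has a solution by the Frank–Wolfe theorem. The KKT conditions give $\beta$, $\tau$ and $\alpha=-N^T\beta$ satisfying (12) and

$$0\le u_i\perp s_i+\alpha_i\ge0,\qquad0\le s_i\perp u_i+\beta_i\ge0\qquad(i\in\mathcal I_0).$$

It follows that $\alpha_i\beta_i\ge0$ for all $i$, and that $\alpha_i\beta_i=u_is_i$ for those $i\in\mathcal I_0$ with $u_is_i>0$. Since $\alpha^T\beta\le0$, the optimal value is zero.

Finally, $h=(0,u,s)$ is a feasible direction of $\Omega$ at $z$, because $B=0$. It satisfies $\ell_J(h)=-\sum_{i\in\mathcal S}\omega_i<0$. □

In this setting, Theorem 10 remains valid if Step 2 tries only this $J$ at noncomplementary points. For the harmonic kernel and rational input, each such pass consists of one convex quadratic program and one LP, and takes polynomial time [10].

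## 6 Conclusions and Further Research

For row sufficient LPCCs that are bounded below and have a feasible relaxation, a strict concave penalty turns the conditional guarantee of [9] into finite termination at a local minimizer. Theorem 7 identifies the exact range of data for each kernel. Example 6 shows that no piecewise linear kernel can replace a strict one, even for skew-symmetric matrices.

We have not proved a polynomial bound on the number of iterations, and the test at a complementary point may require $2^{|\mathcal I_0|}$ LPs. We report no computations. A numerical comparison of the harmonic and piecewise linear penalties, and an iteration bound for the infeasible phase on monotone problems, are natural next steps.

## References

[1] R.W. Cottle, J.S. Pang, and R.E. Stone. *The Linear Complementarity Problem*. SIAM (Philadelphia 2009).

[2] R.W. Cottle, J.S. Pang, and V. Venkateswaran. Sufficient matrices and the linear complementarity problem. *Linear Algebra and its Applications* 114/115, 231–249 (1989).

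[3] H. Fang, S. Leyffer, and T. Munson. A pivoting algorithm for linear programming with linear complementarity constraints. *Optimization Methods and Software* 27, 89–114 (2012).

[4] Z. Feng and Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084 (2026).

[5] M.S. Gowda. On the extended linear complementarity problem. *Mathematical Programming* 72, 33–50 (1996).

[6] F. Harder. A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints. arXiv:2011.04474 (2020).

[7] P.T. Harker and J.S. Pang. A damped-Newton method for the linear complementarity problem. *Lectures in Applied Mathematics* 26, 265–284 (1990).

[8] Z. Hu, X. Liu, S. Zeng, and J. Zhang. Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888 (2026).

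[9] F. Jara-Moroni, J.S. Pang, and A. Wächter. A study of the difference-of-convex approach for solving linear programs with complementarity constraints. *Mathematical Programming* 169, 221–254 (2018). Statement numbers refer to the preprint of February 11, 2016.

[10] M.K. Kozlov, S.P. Tarasov, and L.G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 223–228 (1980).

[11] H.A. Le Thi, V.N. Huynh, and T. Pham Dinh. Finding directional stationary points of DC programs. arXiv:2605.15838 (2026).

[12] H.A. Le Thi, T.M.T. Nguyen, and T. Pham Dinh. On solving difference of convex functions programs with linear complementarity constraints. *Computational Optimization and Applications* 86, 163–197 (2023).

[13] O.L. Mangasarian and J.S. Pang. The extended linear complementarity problem. *SIAM Journal on Matrix Analysis and Applications* 16, 359–368 (1995).

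[14] A. Nurkanović and S. Leyffer. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835 (2025).

[15] J.S. Pang, M. Razaviyayn, and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Mathematics of Operations Research* 42, 95–118 (2017).
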